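\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mf}[1]{\mathbf{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\Jm}{\hat J_{\max}}

\title{A Short Proof of Sup-norm Adaptivity for\\
Sieve Estimators of Nonparametric Structural Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Chen, Christensen and Kankanala (2025) proved that a bootstrap version of Lepski's method
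attains the minimax sup-norm rate in nonparametric instrumental variables models. We give a
short proof of their theorem, for the same procedure and under the same assumptions, in both
the mildly and severely ill-posed regimes. The key step shows that a sum and finitely many of
its multiplier bootstrap replicates are nearly exchangeable. As a result, we need no Gaussian
approximation, no anti-concentration inequality, and no convergence rate for the standard
errors. Apart from standard properties of splines and wavelets, the only tool we import is the
matrix Bernstein inequality. Their results on derivatives and their four theorems on uniform
confidence bands then follow in a few lines.

\medskip
\noindent\textbf{Keywords:} Nonparametric instrumental variables, Lepski's method, multiplier
bootstrap, exchangeability, uniform confidence bands.
\end{abstract}

\section{Introduction}

Many structural functions in economics, such as demand curves and Engel curves, solve an
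equation of the form
\begin{equation}\label{eq:npiv}
 Y = h_0(X) + u, \qquad \E[u|W] = 0,
\end{equation}
in which $X$ may be endogenous and $W$ is an instrument. A common estimator $\hat h_J$ of $h_0$
applies two-stage least squares (TSLS) to $J$ basis functions of $X$. The best $J$ depends on
how smooth $h_0$ is and how strong the instrument is, and neither is known. Chen, Christensen
and Kankanala (2025, CCK hereafter) propose a data-driven choice $\tilde J$. Their main result,
Theorem~4.1, states that $\hat h_{\tilde J}$ converges at the minimax rate in
sup-norm.\footnote{We use the numbering of the November 2023 version of arXiv:2107.11869.}

Their rule accepts a dimension when its studentized contrasts with all larger dimensions are
at most $1.1$ times a bootstrap quantile $\theta^*$. The factor $1.1$ is what makes the theorem
hard. It is not enough to show that the noise in the contrasts and $\theta^*$ are both of order
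$\sqrt{\log n}$: their leading constants must be compared. CCK do so by showing that the
bootstrap is consistent in Kolmogorov distance for a supremum over points and pairs of
dimensions (their Theorem~E.2). This is one of nine auxiliary results whose proofs they defer
to an earlier version of their paper. We know of no other proof of the theorem. In this paper
we give one that does not go through bootstrap consistency.

\paragraph{The Argument and its Implications.}
Let $\xi_1,\ldots,\xi_n$ be independent centered vectors. Consider $\sum_i \xi_i$ together with
$m$ replicates $\sum_i \varpi_{ik}\xi_i$ formed with standard normal multipliers. The vectors
\[
 (1,\varpi_{i1},\ldots,\varpi_{im})\otimes\xi_i
 \qquad\text{and}\qquad
 (\varpi_{i0},\varpi_{i1},\ldots,\varpi_{im})\otimes\xi_i
\]
have the same mean and covariance, so Lindeberg's method replaces the first by the second. After
the replacement the $m+1$ sums are exchangeable, and each is equally likely to be the largest.
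Thus any data-dependent threshold that a replicate rarely exceeds is rarely exceeded by the
original sum, up to a margin of $o(\sqrt{\log n})$. The factor $1.1$ absorbs this margin. It
also absorbs an $O_P(1)$ linearization error and any $o_P(1)$ relative error in the standard
errors. Crude bounds therefore suffice for the rest of the proof. As the sieves are nested, most
of these bounds are needed at one dimension only.

The results on uniform confidence bands (UCBs) need no further probabilistic argument. A
self-similar function cannot be well approximated in a small sieve space, so the convergence
rate of $\hat h_{\tilde J}$ itself forces $\tilde J$ to be large. The bias allowance in CCK's
bands then exceeds the entire estimation error.

\paragraph{Related Literature and our Contribution.}
The procedures and theorems are due to CCK; our contribution is the proof. The selection rule
descends from Lepski (1990) through the bootstrap versions of Chernozhukov, Chetverikov and Kato
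(2014) and Spokoiny and Willrich (2019). The analysis in the first of these two papers rests on
Gaussian approximation and anti-concentration. Gin\'e and Nickl (2010a) instead calibrate
Lepski's method by symmetrization and Talagrand's inequality. Their thresholds carry a
factor~$2$, which is too large for the present purpose.

Our key step, Lemma~\ref{lem:swap}, combines several known ideas. Lindeberg's method with
exponential smoothing is used by Chatterjee (2006), and the stability of the exponential weights
by Chernozhukov, Chetverikov and Kato (2013). Deng and Zhang (2020) compare a maximum directly
with its bootstrap version by Lindeberg interpolation. The closest result is that of Deng (2020),
who shows that slightly inflating a bootstrap quantile greatly weakens the conditions for
coverage. That paper works conditionally on the data and with bootstrap schemes that match
third moments, which normal multipliers generally do not. Studying several replicates jointly
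and unconditionally goes back to Hoeffding (1952); see B\"ucher and Kojadinovic (2019). The
ranking argument is the one behind Monte Carlo tests (Dwass, 1957). Our linearization of TSLS
follows the approach of Chen and Christensen (2018), who also derive the minimax lower bounds.
The use of self-similarity for adaptive inference comes from Picard and Tribouley (2000) and
Gin\'e and Nickl (2010b).

\paragraph{Outline.}
Section~\ref{s:procedure} recalls the procedures, Section~\ref{s:theory} states the assumptions
and results, and Section~\ref{s:conclusion} concludes. Appendix~\ref{ax:basis} lists the facts
we use about the bases. Appendix~\ref{ax:proofs} gives all proofs.

\paragraph{Notation.}
For a function $g$ of one observation, $\E_n g$ is its sample mean, $\|g\|_P^2=\E g^2$ and
$\|g\|_n^2=\E_n g^2$. We write $\|\cdot\|$ for the Euclidean and operator norms and
$\|\cdot\|_\infty$ for the sup-norm of a function or vector. A superscript ``$-$'' on a matrix
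denotes its Moore--Penrose inverse. The derivative $\partial^a$ has total order $|a|$. We
abbreviate ``with probability approaching one'' to ``wpa1''.

\section{Procedures}\label{s:procedure}

\subsection{Review: Estimators with a Deterministic $J$}

The data $(X_i,Y_i,W_i)_{i=1}^n$ are IID and $X$ has support $\mc X=[0,1]^d$. Let $\psi^J(x)$ be
a tensor-product basis of dyadic B-splines of order $r$, or of Cohen--Daubechies--Vial (CDV)
wavelets. As the resolution level $l$ varies, the dimension $J$ runs over a grid $\T$, with
$J=(2^l+r-1)^d$ for splines and $J=2^{ld}$ for wavelets. The successor of $J$ in $\T$ is $J^+$.
Let $b^J(w)$ be a spline or wavelet basis for the instrument whose dimension $K(J)$ is
nondecreasing and satisfies $J\le K(J)\lesssim J$. The spans of $\psi^J$ and $b^J$ are $\Psi_J$
and $B_J$.

Let $\mf\Psi_J$ and $\mf B_J$ have rows $\psi^J(X_i)'$ and $b^J(W_i)'$, let $\mf P_J$ project
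onto the columns of $\mf B_J$, and put $\mf M_J=(\mf\Psi_J'\mf P_J\mf\Psi_J)^-\mf\Psi_J'\mf P_J$.
The estimator and its bootstrap process are
\[
 \hat h_J(x)=\psi^J(x)'\mf M_J\,(Y_i)_{i=1}^n,\qquad
 D_J^*(x)=\psi^J(x)'\mf M_J\,(\hat u_{i,J}\varpi_i)_{i=1}^n,
\]
where $\hat u_{i,J}=Y_i-\hat h_J(X_i)$ and the $\varpi_i$ are IID $N(0,1)$ and independent of the
data. The standard errors $\hat\sigma_J^a(x)$ and $\hat\sigma_{J,J_2}(x)$ are the standard
deviations of $\partial^aD_J^*(x)$ and $D_J^*(x)-D_{J_2}^*(x)$ given the data; they equal the
sandwich formulas in CCK. Finally, $\hat s_J$ is the least singular value of
$(\mf B_J'\mf B_J)^{-1/2}\mf B_J'\mf\Psi_J(\mf\Psi_J'\mf\Psi_J)^{-1/2}$.

\subsection{Procedure 1: Choice of Sieve Dimension}

\begin{enumerate}
\item With $\hat\kappa_J=J\sqrt{\log J}/\hat s_J$, set
\begin{align*}
 \Jm&=\min\{J\in\T:\hat\kappa_J\le10\sqrt n<\hat\kappa_{J^+}\},\\
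 \hat{\mc J}&=\{J\in\T:0.1(\log\Jm)^2\le J\le\Jm\}.
\end{align*}
\item Set $\mc S=\{(x,J,J_2)\in\mc X\times\hat{\mc J}\times\hat{\mc J}:J<J_2\}$ and
$\hat\alpha=\min\{0.5,(\log\Jm/\Jm)^{1/2}\}$. Let $\theta^*$ be the $1-\hat\alpha$ quantile,
given the data, of $\sup_{\mc S}|D_J^*(x)-D_{J_2}^*(x)|/\hat\sigma_{J,J_2}(x)$.
\item Let $\hat J$ be the least $J\in\hat{\mc J}$ such that
\begin{equation}\label{eq:test}
 |\hat h_J(x)-\hat h_{J_2}(x)|\le1.1\,\theta^*\hat\sigma_{J,J_2}(x)
 \quad\text{for all $x\in\mc X$ and $J_2\in\hat{\mc J}$ with $J_2>J$.}
\end{equation}
Choose $\tilde J=\min\{\hat J,\hat J_n\}$, where $\hat J_n=\max\{J\in\hat{\mc J}:J<\Jm\}$.
\end{enumerate}

CCK also give a variant for regression, where $W=X$ and $b^J=\psi^J$. It replaces $\hat s_J^{-1}$
by $\upsilon_n=\max\{1,(0.1\log n)^4\}$ and takes $\tilde J=\hat J$. Our proofs cover both
versions.

\subsection{Procedure 2: UCBs}

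Let $\ul p$ be the least smoothness allowed for $h_0$ and let $0\le|a|<\ul p$. Put
$\hat{\mc J}_-=\{J\in\hat{\mc J}:J<\hat J_n\}$ if $\tilde J=\hat J$ and
$\hat{\mc J}_-=\hat{\mc J}$ otherwise. Let $z^{a*}_{1-\alpha}$ be the $1-\alpha$ quantile, given
the data, of $\sup_{\mc X\times\hat{\mc J}_-}|\partial^aD_J^*(x)|/\hat\sigma^a_J(x)$. For $A>0$,
the band $C_n^a(x,A)$ is the interval with endpoints
\[
 \partial^a\hat h_{\tilde J}(x)\pm
 \big(z^{a*}_{1-\alpha}\hat\sigma^a_{\tilde J}(x)+A\,\omega(x)\big),\qquad
 \omega(x)=\begin{cases}
 \theta^*\hat\sigma^a_{\tilde J}(x)&\text{if }\tilde J=\hat J,\\
 \max\{\theta^*\hat\sigma^a_{\tilde J}(x),\tilde J^{(|a|-\ul p)/d}\}&\text{otherwise.}
 \end{cases}
\]
In the severe regime defined below, CCK's theorems concern the band that always uses the second
formula for $\omega$. We adopt the same convention.

\section{Theory}\label{s:theory}

\subsection{Assumptions}

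The following conditions are CCK's Assumptions 1--4. Let $Th(w)=\E[h(X)|W=w]$ and
\[
 \tau_J=\sup_{h\in\Psi_J\setminus\{0\}}\|h\|_P/\|Th\|_P .
\]
The regime is \emph{mild} if $\tau_J\asymp J^{\varsigma/d}$ with $\varsigma\ge0$, which includes
regression. It is \emph{severe} if $\tau_J\asymp\exp(C_0J^{\varsigma/d})$ with $C_0,\varsigma>0$.
Let $\Pi_J$ and $\Pi_J^b$ be the $\|\cdot\|_P$-orthogonal projections onto $\Psi_J$ and $B_J$,
and let $Q_Jh$ minimize $\|\Pi^b_JT(h-g)\|_P$ over $g\in\Psi_J$. With $G_J=\E[b^Jb^{J\prime}]$
and $S_J=\E[b^J\psi^{J\prime}]$, define
\[
 L_J=(S_J'G_J^{-1}S_J)^{-1}S_J'G_J^{-1},\qquad f_{J,x}(w)=\psi^J(x)'L_Jb^J(w).
\]
CCK write $\|\sigma_{x,J}\|$ for $\|f_{J,x}\|_P$ and $\|\sigma_{x,J}\|_{sd}$ for $\|f_{J,x}u\|_P$.

\begin{assumption}\label{a-data}
$X$ and $W$ have densities on $[0,1]^d$ and $[0,1]^{d_w}$ that are bounded away from zero and
infinity, and $T$ is injective.
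\end{assumption}

\begin{assumption}\label{a-res}
Almost surely, $\E[u^4|W]\le\ol\sigma^2$ and $\E[u^2|W]\ge\ul\sigma^2>0$.
\end{assumption}

\begin{assumption}\label{a-approx}
For every $J\in\T$, with $e_J=h_0-\Pi_Jh_0$:\\
(i) $\tau_J\|\Pi_J^bTh-Th\|_P\le v_J\|h\|_P$ for all $h\in\Psi_J$, where $v_J<1$ and $v_J\to0$;\\
(ii) $\tau_J\|Te_J\|_P\le C_T\|e_J\|_P$;\\
(iii) $\|Q_Je_J\|_\infty\le C_Q\|e_J\|_\infty$.
\end{assumption}

\begin{assumption}\label{a-var}
(i) $\|f_{J,x}\|_P\asymp\tau_J\sqrt J$ uniformly in $x\in\mc X$ and $J\in\T$;\\
(ii) for some $\gamma<1$ and all large $J$, $\|f_{J,x}u\|_P\le\gamma\|f_{J_2,x}u\|_P$ for all
$x\in\mc X$ and $J_2>J$.
\end{assumption}

\subsection{Main Results: Adaptive Estimation in Sup-norm}

Fix $\ol p>\ul p>d/2$ and a basis regular enough for smoothness $\ol p$ (see
Appendix~\ref{ax:basis}). Let $\mc H^p$ consist of the functions in the H\"older ball
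$B^p_{\infty,\infty}(M)$ that satisfy Assumption~\ref{a-approx}(ii)(iii). The law of $(X,W,u)$
may be fixed, or may vary with $h_0$ provided the assumptions and the regime hold uniformly. A
constant is \emph{universal} if it depends only on the bases, on $M$, $\ul p$ and $\ol p$, and on
the constants in the assumptions and the regime.

\begin{theorem}[CCK, Theorem 4.1]\label{thm:main}
Under Assumptions \ref{a-data}--\ref{a-var} there is a universal constant $C$ such that:\\
(i) in the mild regime,
\[
 \sup_{p\in[\ul p,\ol p]}\sup_{h_0\in\mc H^p}\PP_{h_0}\bigg(\|\hat h_{\tilde J}-h_0\|_\infty>
 C\Big(\frac{\log n}{n}\Big)^{\frac{p}{2(p+\varsigma)+d}}\bigg)\to0;
\]
(ii) in the severe regime,
\[
 \sup_{p\in[\ul p,\ol p]}\sup_{h_0\in\mc H^p}\PP_{h_0}\Big(\|\hat h_{\tilde J}-h_0\|_\infty>
 C(\log n)^{-p/\varsigma}\Big)\to0.
\]
\end{theorem}

Both rates equal $J_*^{-p/d}$, where $J_*=(n/\log n)^{d/(2(p+\varsigma)+d)}$ in the mild regime
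and $J_*=(\log n)^{d/\varsigma}$ in the severe regime.

\begin{corollary}[CCK, Corollary 4.1]\label{cor:deriv}
Under Assumptions \ref{a-data}--\ref{a-var}, in either regime and for $0\le|a|<\ul p$, there is
a universal constant $C$ such that
\[
 \sup_{p\in[\ul p,\ol p]}\sup_{h_0\in\mc H^p}\PP_{h_0}\Big(
 \|\partial^a\hat h_{\tilde J}-\partial^ah_0\|_\infty>CJ_*^{(|a|-p)/d}\Big)\to0.
\]
\end{corollary}

\subsection{Main Results: UCBs for $h_0$ and its Derivatives}

For fixed $\ul B>0$ and $\ul J\in\T$, the self-similar class is
\[
 \mc G^p=\{h\in\mc H^p:\|h-\Pi_Jh\|_\infty\ge\ul BJ^{-p/d}\text{ for all }J\in\T,\ J\ge\ul J\}.
\]
For derivatives CCK add one condition, which reduces to Assumption~\ref{a-var}(i) when $a=0$.

\medskip
\noindent\textbf{Assumption \ref{a-var} (continued).}
\emph{(iii) $\|\partial_x^af_{J,x}\|_P\asymp\tau_JJ^{1/2+|a|/d}$ uniformly in $x$ and $J$.}

\begin{theorem}[CCK, Theorems 4.2--4.5]\label{thm:ucb}
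Let $0\le|a|<\ul p$ and let Assumptions \ref{a-data}--\ref{a-var} hold, including
\ref{a-var}(iii). Put $p'=p$ in the mild regime and $p'=\ul p$ in the severe regime. There are
constants $A^*$ and $C$, universal given $\ul B$, such that for all $A\ge A^*$ and
$\alpha\in(0,1)$,
\begin{align*}
 (i)\quad&\inf_{p\in[\ul p,\ol p]}\inf_{h_0\in\mc G^p}\PP_{h_0}\big(
 \partial^ah_0(x)\in C_n^a(x,A)\text{ for all }x\in\mc X\big)\to1;\\
 (ii)\quad&\inf_{p\in[\ul p,\ol p]}\inf_{h_0\in\mc G^p}\PP_{h_0}\Big(
 \sup_{x\in\mc X}|C_n^a(x,A)|\le C(1+A)J_*^{(|a|-p')/d}\Big)\to1,
\end{align*}
where $|C_n^a(x,A)|$ is the length of the interval.
\end{theorem}

\begin{remark}
CCK state part (i) with limiting coverage at least $1-\alpha$, which the form above implies.
Both statements leave $A^*$ unspecified, and ours may be larger than the one their proof
produces. We do not reprove their auxiliary Theorem~E.2, since none of these results needs it.
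\end{remark}

\section{Conclusion}\label{s:conclusion}

Lepski's method needs the bootstrap only to supply an upper bound for the noise that is correct
to first order. Near-exchangeability of a sum and its replicates gives this bound under four
moments. Lemma~\ref{lem:swap} makes no use of model (\ref{eq:npiv}), so it may also shorten the
analysis of other selection rules based on inflated bootstrap quantiles.

\appendix

\section{Basis Functions and H\"older Classes}\label{ax:basis}

Under Assumption~\ref{a-data}, the sieve spaces have the following standard properties. See
DeVore and Popov (1988) and DeVore and Lorentz (1993) for splines, Cohen, Daubechies and Vial
(1993) for wavelets, and the summary in Chen and Christensen (2018, Appendix~E). The bound on
$\Pi_J$ in (S4) is due to Huang (2003) for splines and Chen and Christensen (2015) for wavelets.

\begin{enumerate}
\item[(S1)] $\Psi_J$ and $B_J$ increase with $J$, and $\rho\le J^+/J\le2^d$ for some $\rho>1$.
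\item[(S2)] $\|h\|_\infty\lesssim\sqrt J\,\|h\|_P$ for every $h$ in $\Psi_J$ or $B_J$.
\item[(S3)] $\Psi_J$ has a basis (B-splines, or scaling functions) such that each $x$ lies in the
supports of a bounded number of its elements.
\item[(S4)] $\|\Pi_Jh\|_\infty\lesssim\|h\|_\infty$ for bounded $h$, and
$\|h-\Pi_Jh\|_\infty\lesssim J^{-p/d}$ uniformly over $h\in B^p_{\infty,\infty}(M)$ and
$p\in[\ul p,\ol p]$.
\item[(S5)] $\|\partial^ah\|_\infty\lesssim J^{|a|/d}\|h\|_\infty$ for $h\in\Psi_J$ and
$|a|<\ul p$.
\end{enumerate}

As in CCK, splines have order $r\ge\ol p$ and wavelets have regularity above $\ol p$. The
smoothness of $h_0$ enters only through (S4).\footnote{At the endpoint $p=r$, the bound in (S4),
which CCK also use, requires reading the H\"older condition as a Lipschitz condition on
derivatives of order $r-1$. Spline derivatives at knots are one-sided.}

\section{Technical Results and Proofs of Main Results}\label{ax:proofs}

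\subsection{Notation}

We argue along an arbitrary sequence $p=p_n\in[\ul p,\ol p]$, $h_0=h_{0,n}\in\mc H^{p}$. This
gives the uniform statements because $c$, $C$ and the constants implied by $\lesssim$ and
$\asymp$ are positive, nonrandom and universal. Sieve dimensions always belong to $\T$, and
$O_P$ and $o_P$ terms are uniform in $x$ and in the dimensions under discussion.

By (S1), $\tau_J\ge1$ is nondecreasing. Put
\[
 V_J=\tau_J\sqrt{J/n},\qquad \kappa_J=\tau_JJ\sqrt{\log J},\qquad
 \bar J=\max\{J:\kappa_J\le20\sqrt n\},\qquad \epsilon_n=\sqrt{\bar J\log\bar J/n}.
\]
Then $\bar J\asymp(n/\log n)^{d/(2\varsigma+2d)}$ in the mild regime and $\bar J\asymp J_*$ in
the severe regime. In both,
\begin{equation}\label{eq:top}
 \tau_{\bar J}\,\epsilon_n\le20\,\bar J^{-1/2}\to0,\qquad
 \tau_{\bar J}\bar J/\sqrt n\le20\,(\log\bar J)^{-1/2}\to0 .
\end{equation}

The procedures depend on the bases only through their spans. By (S1) we may therefore take
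$\psi^J$ and $b^J$ to be initial segments of two $\|\cdot\|_P$-orthonormal sequences. Then
$G_J=I$ and $\|S_J\|\le1$, and (S2) gives $\|\psi^J(x)\|+\|b^J(w)\|\lesssim\sqrt J$. Define
$\hat G_J$, $\hat S_J$, $\hat L_J$ and $\hat f_{J,x}$ by replacing $\E$ with $\E_n$. For
$t=(x,J,J_2)$ put
\[
 g_{J,x}=f_{J,x}u,\qquad \hat g_{J,x}=\hat f_{J,x}\hat u_J,\qquad
 g_t=g_{J,x}-g_{J_2,x},\qquad \hat g_t=\hat g_{J,x}-\hat g_{J_2,x}.
\]
Write $\G_ng=\sqrt n\,\E_ng$ and $\G_n^*g=\sqrt n\,\E_n[\varpi g]$. Given the data, $\G_n^*g$ is
$N(0,\|g\|_n^2)$. In this notation $\sqrt n\,\hat\sigma_{J,J_2}(x)=\|\hat g_t\|_n$, and
$\theta^*$ is a quantile of $\sup_{t\in\mc S}|\G_n^*\hat g_t|/\|\hat g_t\|_n$.

Assumption~\ref{a-res} gives $\|fu\|_P\asymp\|f\|_P$ for functions $f$ of $W$. It also gives
\begin{equation}\label{eq:cs}
 \E\sup_{f\in B_J,\ \|f\|_P\le1}|\G_n(fu)|^2=\E\|\G_n(b^Ju)\|^2\lesssim J .
\end{equation}

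\subsection{Technical Results}

\subsubsection{From the Bootstrap to the Sample}

\begin{lemma}\label{lem:swap}
Let $\xi_i=\xi(X_i,Y_i,W_i)\in\R^N$ be centered, where $\xi$ and $N$ may depend on $n$. Suppose
\[
 \log N=O(\log n),\qquad \max_j\E|\xi_{1j}|^3=O(n^{1/4}),\qquad \E\|\xi_1\|_\infty^4=o(n).
\]
If $q_n$ is a function of the data and $\PP(\|\G_n^*\xi\|_\infty>q_n)\to0$, then
$\PP(\|\G_n\xi\|_\infty>q_n+\delta\sqrt{\log n})\to0$ for every $\delta>0$.
\end{lemma}

\begin{proof}
Append $-\xi$ to $\xi$, so that the two norms are maxima of coordinates. Fix an integer $m\ge1$.
Let $\beta=\beta_0\sqrt{\log n}$, with the constant $\beta_0$ so large that
$Nn^{-\beta_0\delta}\to0$. For an array $s=(s_{kj})$ with $0\le k\le m$ and $1\le j\le N$, define
\[
 \pi_{kj}(s)=\frac{e^{s_{kj}}}{\sum_{k',j'}e^{s_{k'j'}}},\qquad \phi(s)=\sum_j\pi_{0j}(s).
\]
Let $\varpi_{ik}$ be IID $N(0,1)$ and independent of the data. Put
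$\tilde y_i=\beta n^{-1/2}(\varpi_{ik}\xi_{ij})_{k,j}$, and let $y_i$ be the same array with
$\varpi_{i0}$ replaced by $1$. The $m+1$ rows of $\sum_i\tilde y_i$ are exchangeable, so
$\E\phi(\sum_i\tilde y_i)=1/(m+1)$.

\underline{Step 1:} We show that $\E\phi(\sum_iy_i)\to1/(m+1)$. For arrays $s,y,v$ and
$\lambda\in[0,1]$, write $\langle v\rangle_\lambda=\sum_{k,j}\pi_{kj}(s+\lambda y)v_{kj}$ and
$\chi(\lambda)=\phi(s+\lambda y)=\langle1_{k=0}\rangle_\lambda$. With entrywise products,
$\frac{d}{d\lambda}\langle v\rangle_\lambda
=\langle vy\rangle_\lambda-\langle v\rangle_\lambda\langle y\rangle_\lambda$.
Hence $\chi^{(l)}$ is a signed sum of products of such averages, each product having total degree
$l$ in $y$. Jensen's inequality gives $|\chi^{(l)}(\lambda)|\lesssim\langle|y|^l\rangle_\lambda$
for $l=2,3$. Also $\pi_{kj}(s+\lambda y)\le e^{2\|y\|_\infty}\pi_{kj}(s)$. Bound the Taylor
remainder using $\chi'''$ if $\|y\|_\infty\le0.1\log n$, and by
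$\sup|\chi''|\lesssim\|y\|_\infty^2$ otherwise. This yields
\begin{equation}\label{eq:taylor}
 \big|\chi(1)-\chi(0)-\chi'(0)-\tfrac12\chi''(0)\big|
 \lesssim n^{1/5}\sum_{k,j}\pi_{kj}(s)|y_{kj}|^3+\frac{\|y\|_\infty^4}{(\log n)^2}.
\end{equation}
Apply (\ref{eq:taylor}) with $s=\sum_{i'<i}\tilde y_{i'}+\sum_{i'>i}y_{i'}$, first for $y=y_i$
and then for $y=\tilde y_i$. These two arrays are independent of $s$ and have the same first and
second moments, so the Taylor polynomials have equal expectations. The weights $\pi_{kj}(s)$
sum to one. Summing over $i$ therefore gives, for fixed $m$,
\[
 \Big|\E\phi\Big(\sum_iy_i\Big)-\E\phi\Big(\sum_i\tilde y_i\Big)\Big|
 =O\bigg(\frac{n^{1/5}\beta^3\max_j\E|\xi_{1j}|^3}{\sqrt n}
 +\frac{\beta^4\,\E\|\xi_1\|_\infty^4}{n(\log n)^2}\bigg)=o(1).
\]

\underline{Step 2:} Row $0$ of $\sum_iy_i$ is $\beta\G_n\xi$. Each other row has the same joint
law with $q_n$ as $\beta\G_n^*\xi$, so wpa1 all entries of rows $1,\ldots,m$ are at most
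$\beta q_n$. If in addition $\|\G_n\xi\|_\infty>q_n+\delta\sqrt{\log n}$, then
$\phi(\sum_iy_i)\ge(1+mNn^{-\beta_0\delta})^{-1}\ge1/2$ for large $n$. By Step~1 and Markov's
inequality,
\[
 \limsup_n\PP\big(\|\G_n\xi\|_\infty>q_n+\delta\sqrt{\log n}\big)\le2/(m+1).
\]
As $m$ is arbitrary, the result follows.
\end{proof}

\subsubsection{The Index Set and a Uniform-in-$J$ Linearization}

We use the matrix Bernstein inequality (Tropp, 2012, Theorem~1.6) in the following form. Let
$Z_i$ be IID centered $k_1\times k_2$ matrices with $\|Z_i\|$, $\|\E Z_iZ_i'\|$ and
$\|\E Z_i'Z_i\|$ all at most $R$. Then for $0<\lambda\le1$,
\[
 \PP(\|\E_nZ\|\ge\lambda)\le(k_1+k_2)\exp(-n\lambda^2/(3R)).
\]

\begin{lemma}\label{lem:matrix}
Let Assumptions \ref{a-data}--\ref{a-approx} hold. Then:\\
(i) wpa1, $\bar J\lesssim\Jm\le\bar J$ in Procedure 1;\\
(ii) wpa1, $\|L_J\|+\|\hat L_J\|\lesssim\tau_J$ and $\|\hat L_J-L_J\|\lesssim\tau_J\bar J^{-1/2}$
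for all $J\le\bar J$;\\
(iii) $\|f\|_n=(1+o_P(1))\|f\|_P$ and $\|fu\|_n=(1+o_P(1))\|fu\|_P$ uniformly in
$f\in B_{\bar J}$.
\end{lemma}

\begin{proof}
Apply the Bernstein inequality at the single dimension $J=\bar J^+$, with $R\lesssim\bar J$ and
$\lambda$ a large multiple of $\epsilon_n$. It shows that wpa1
\[
 \|\hat G_J-I\|+\|\E_n[\psi^J\psi^{J\prime}]-I\|+\|\hat S_J-S_J\|\lesssim\epsilon_n .
\]
Passing to submatrices gives the same bound for all $J\le\bar J^+$. We work on this event. The
least singular value of $S_J$ is $s_J=\min\{\|\Pi_J^bTh\|_P:h\in\Psi_J,\ \|h\|_P=1\}$, and
Assumption~\ref{a-approx}(i) gives $(1-v_J)/\tau_J\le s_J\le1/\tau_J$. Both $\hat s_J$ and the
least singular value of $\hat G_J^{-1/2}\hat S_J$ are within $C\epsilon_n$ of $s_J$. For
$J\le\bar J$ they are therefore of order $1/\tau_J$, by (\ref{eq:top}).

\underline{Part (i):} We have $\hat\kappa_J\lesssim\kappa_J$ for $J\le\bar J$. In particular,
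$\hat\kappa_J\le10\sqrt n$ at $J=\min\T$. At $J=\bar J^+$,
\[
 \frac{\sqrt n}{\hat\kappa_J}\le\frac{\sqrt n}{\kappa_J}+\frac{C\sqrt n\,\epsilon_n}{J\sqrt{\log J}}
 \le\frac1{20}+o(1)<\frac1{10}.
\]
So $\Jm$ exists and is at most $\bar J$. If $\Jm<\bar J$, then $J=\Jm^+$ satisfies
$\kappa_J\gtrsim\hat\kappa_J>10\sqrt n\ge\kappa_{\bar J}/2$. As $\kappa_J/J$ is nondecreasing,
$J/\bar J\ge\kappa_J/\kappa_{\bar J}\gtrsim1$.

\underline{Part (ii):} Drop the subscript $J$. The singular value bounds give
$\|L\|+\|\hat L\|\lesssim\tau$ and $\|(\hat S'\hat G^{-1}\hat S)^{-1}\|\lesssim\tau^2$. Since
$\hat L\hat S=I$ and $S'(I-SL)=0$, we have the identity (cf.\ Wedin, 1973)
\[
 \hat L-L=\hat L(S-\hat S)L+(\hat S'\hat G^{-1}\hat S)^{-1}(\hat S'\hat G^{-1}-S')(I-SL).
\]
Here $I-SL$ is an orthogonal projection. Thus
$\|\hat L-L\|\lesssim\tau^2\epsilon_n\lesssim\tau\bar J^{-1/2}$ by (\ref{eq:top}).

\underline{Part (iii):} The first claim is the bound on $\hat G_{\bar J}-I$. For the second, let
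$b=b^{\bar J}$. The expected squared Frobenius norm of $(\E_n-\E)[u^2bb']$ is at most
$\E[u^4\|b\|^4]/n\lesssim\bar J^2/n\to0$, while the eigenvalues of $\E[u^2bb']$ are at least
$\ul\sigma^2$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let Assumptions \ref{a-data}--\ref{a-approx} hold. Then wpa1, for all $J\le\bar J$,
\begin{align}
 \sup_x|\hat h_J(x)-h_0(x)-\E_ng_{J,x}|&\le CJ^{-p/d}+O_P(V_J),\label{eq:linear}\\
 \|\hat h_J-h_0\|_\infty&\le CJ^{-p/d}+O_P(\bar J^{1/2}V_J).\label{eq:crude}
\end{align}
\end{lemma}

\begin{proof}
We have $\hat h_J-\Pi_Jh_0=\psi^{J\prime}\hat L_J\E_n[b^J(e_J+u)]$ and
$Q_Je_J=\psi^{J\prime}L_J\E[b^Je_J]$. So the difference in (\ref{eq:linear}) equals
\[
 (Q_Je_J-e_J)(x)+\psi^J(x)'\Big\{(\hat L_J-L_J)\E[b^Je_J]+\hat L_J(\E_n-\E)[b^Je_J]
 +(\hat L_J-L_J)\E_n[b^Ju]\Big\}.
\]
We bound the four terms using $\|e_J\|_\infty\lesssim J^{-p/d}$, $\|\psi^J(x)\|\lesssim\sqrt J$
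and Lemma~\ref{lem:matrix}(ii). The first is at most $CJ^{-p/d}$ by
Assumption~\ref{a-approx}(iii). The second is at most $C\tau_J\|Te_J\|_P\lesssim J^{-p/d}$ by
Assumption~\ref{a-approx}(ii). The third is $o_P(J^{-p/d})$ uniformly in $J$, because $\T$ grows
geometrically and
\[
 \E\sum_{J\le\bar J}J^{p/d}\,\tau_J\sqrt J\,\|(\E_n-\E)[b^Je_J]\|
 \lesssim\sum_{J\le\bar J}\frac{\tau_JJ}{\sqrt n}\lesssim\frac{\tau_{\bar J}\bar J}{\sqrt n}\to0 .
\]
The fourth is $O_P(V_J)$, since $\|\E_n[b^Ju]\|\le\|\E_n[b^{\bar J}u]\|=O_P((\bar J/n)^{1/2})$ by
(\ref{eq:cs}). The last bound also gives $\E_ng_{J,x}=O_P(\bar J^{1/2}V_J)$, and hence
(\ref{eq:crude}).
\end{proof}

\paragraph{Reduction to a nonrandom index set.}
By Lemma~\ref{lem:matrix}(i) and (S1), $\Jm$ lies wpa1 in the nonrandom set
$\T\cap[c\bar J,\bar J]$, whose cardinality is bounded. Run the procedures once with each element
of this set in place of $\Jm$. A conclusion that holds wpa1 for each run holds wpa1 for the
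actual procedures, by a union bound. \emph{From now on we therefore take $\Jm$ to be a nonrandom
sequence in $[c\bar J,\bar J]$.} Then $\hat{\mc J}$, $\hat J_n$, $\mc S$ and $\hat\alpha$ are
nonrandom, $\min\hat{\mc J}\to\infty$ and $\hat\alpha\to0$. In the regression variant $\Jm$ is
already nonrandom and lies in $[c\bar J/\upsilon_n,\bar J]$, which is enough for every step below.

\subsubsection{Standard Errors and Critical Values}

\begin{lemma}\label{lem:var}
Let Assumptions \ref{a-data}--\ref{a-var} hold. Then uniformly in $t=(x,J,J_2)\in\mc S$,
\[
 \|g_t\|_P\asymp\sqrt n\,V_{J_2},\qquad \|\hat g_t-g_t\|_n=o_P(\|g_t\|_P),\qquad
 \|\hat g_t\|_n=(1+o_P(1))\|g_t\|_P .
\]
In particular, $\hat\sigma_{J,J_2}(x)\asymp V_{J_2}$ on $\mc S$ wpa1. Under
Assumption~\ref{a-var}(iii), also $\hat\sigma_J^a(x)\asymp J^{|a|/d}V_J$ on
$\mc X\times\hat{\mc J}$ wpa1.
\end{lemma}

\begin{proof}
By Assumption~\ref{a-var}(ii), $\|g_t\|_P/\|g_{J_2,x}\|_P$ lies in $[1-\gamma,2]$ for large $n$.
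The first claim follows from Assumption~\ref{a-var}(i). Next,
$\max_{J\in\hat{\mc J}}\|\hat h_J-h_0\|_\infty=o_P(1)$ by (\ref{eq:crude}) and (\ref{eq:top}). So
by Lemma~\ref{lem:matrix}(ii)(iii),
\[
 \|\hat g_{J,x}-g_{J,x}\|_n\le\|(\hat f_{J,x}-f_{J,x})u\|_n
 +\|\hat f_{J,x}\|_n\|\hat h_J-h_0\|_\infty=o_P(\tau_J\|\psi^J(x)\|).
\]
This gives the second claim, and Lemma~\ref{lem:matrix}(iii) then gives the third. The display
remains valid with $\partial^a\psi^J(x)$ in place of $\psi^J(x)$, and
$\|\partial^a\psi^J(x)\|\lesssim J^{1/2+|a|/d}$ by (S2) and (S5). As
$\sqrt n\,\hat\sigma_J^a(x)=\|\partial_x^a\hat g_{J,x}\|_n$, the last claim follows in the same
way.
\end{proof}

\begin{lemma}\label{lem:boot}
Let Assumptions \ref{a-data}--\ref{a-var} hold and fix $\delta>0$ and $\alpha\in(0,1)$. Then
wpa1:\\
(i) $(\log\Jm)^{1/2}\lesssim\theta^*\lesssim\sqrt{\log n}$ and
$z^{a*}_{1-\alpha}\lesssim\sqrt{\log n}$;\\
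(ii) $\sup_{t\in\mc S}|\G_ng_t|/\|g_t\|_P\le\theta^*+\delta\sqrt{\log n}$.
\end{lemma}

\begin{proof}
By (S3), as $x$ varies the vector $\partial^a\psi^J(x)$ stays in a union of at most $J^C$
subspaces of dimension at most $C$. By linearity, each of the families $\{g_t\}$, $\{\hat g_t\}$
and $\{\partial_x^a\hat g_{J,x}\}$ lies in a union of at most $n^C$ linear spaces of dimension at
most $C$.

\underline{Part (i):} Take a $\|\cdot\|_n$-orthonormal basis of each such space. Given the data,
each bootstrap supremum is then at most $C$ times the largest absolute value of $Cn^C$ standard
normal variables. By a union bound it exceeds a suitable multiple of $\sqrt{\log n}$ with
probability at most $1/n$. This gives the upper bounds, as $\alpha,\hat\alpha\ge1/n$ for large
$n$. Keeping a single $t$ shows that $\theta^*$ is at least the $1-\hat\alpha$ quantile of
$|N(0,1)|$, which is of order $(\log\Jm)^{1/2}$.

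\underline{Part (ii):} Let $\bar g_t=g_t/\|g_t\|_P$. Let $\xi=(\bar g_{t_1},\ldots,\bar g_{t_N})$
list a maximal subset of $\{\bar g_t\}$ that is $1/n$-separated in $\|\cdot\|_P$. Comparing
volumes gives $N\le n^C(1+2n)^C$. Each $\bar g_t$ has the form $fu$ with $f\in B_{\bar J}$, so
(\ref{eq:cs}) gives
\[
 \sup_{t\in\mc S}|\G_n\bar g_t|\le\|\G_n\xi\|_\infty+O_P(\bar J^{1/2}/n).
\]
These $f$ satisfy $\|f\|_P\lesssim1$ and, by (S2), $\|f\|_\infty\lesssim\bar J^{1/2}$. Hence
$\E|\xi_{1j}|^3\lesssim\bar J^{1/2}$ and $\E\|\xi_1\|_\infty^4\lesssim\bar J^2$ by
Assumption~\ref{a-res}. As $\bar J=o(\sqrt n)$, the vector $\xi$ meets the conditions of
Lemma~\ref{lem:swap}.

Given the data, $\G_n^*(\bar g_t-\hat g_t/\|\hat g_t\|_n)$ is centered normal, and its standard
deviation is $o_P(1)$ uniformly in $t$ by Lemma~\ref{lem:var}. A union bound over
$t_1,\ldots,t_N$ gives
\[
 \|\G_n^*\xi\|_\infty\le\sup_{t\in\mc S}|\G_n^*\hat g_t|/\|\hat g_t\|_n+o_P(\sqrt{\log n}).
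\]
The supremum on the right exceeds $\theta^*$ with probability at most $\hat\alpha\to0$. Now apply
Lemma~\ref{lem:swap} with $q_n=\theta^*+(\delta/3)\sqrt{\log n}$ and with $\delta/3$ in place of
$\delta$.
\end{proof}

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that in both regimes, wpa1,
\begin{equation}\label{eq:goal}
 \tilde J\lesssim J_*\qquad\text{and}\qquad\|\hat h_{\tilde J}-h_0\|_\infty\lesssim J_*^{-p/d}.
\end{equation}
All random inequalities below hold wpa1.

\underline{Part (i), step 1:} We bound $\tilde J$. In the mild regime
$\theta^*\asymp\sqrt{\log n}$ by Lemma~\ref{lem:boot}(i), and
\begin{equation}\label{eq:balance}
 V_J\sqrt{\log n}\asymp J^{-p/d}\,(J/J_*)^{(p+\varsigma)/d+1/2}.
\end{equation}
Let $J_0=\min\{J:J\ge DJ_*\}$ for a constant $D\ge1$, and let
$J_1=\min\hat{\mc J}\lesssim(\log n)^2$. Since $d/2<\ul p\le p\le\ol p$, we have
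$n^c\le J_*\le n^{-c}\bar J$ for large $n$. Hence $J_1<J_0<\hat J_n$. For every
$t=(x,J_0,J_2)\in\mc S$, display (\ref{eq:linear}) and Lemma~\ref{lem:var} give
\begin{align*}
 \frac{|\hat h_{J_0}(x)-\hat h_{J_2}(x)|}{\hat\sigma_{J_0,J_2}(x)}
 &\le(1+o_P(1))\frac{|\G_ng_t|}{\|g_t\|_P}+C\frac{J_0^{-p/d}}{V_{J_0}}+O_P(1)\\
 &\le1.05\,\theta^*+CD^{-1/2}\theta^* .
\end{align*}
The second line uses Lemma~\ref{lem:boot}(ii) and (\ref{eq:balance}), and $C$ does not depend on
$D$. Fix $D$ so that $CD^{-1/2}\le0.05$. Then $J_0$ satisfies (\ref{eq:test}), and so
$\tilde J=\hat J\le J_0\lesssim J_*$.

\underline{Part (i), step 2:} We bound the error. Either $\hat J=J_0$, or (\ref{eq:test}) applies
to the pair $(\hat J,J_0)$. In both cases
$\|\hat h_{\tilde J}-\hat h_{J_0}\|_\infty\lesssim V_{J_0}\sqrt{\log n}$. Next write
$g_{J_0,x}=g_{J_1,x}-g_t$ with $t=(x,J_1,J_0)$. Lemmas \ref{lem:var} and \ref{lem:boot} give
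$|\E_ng_t|\lesssim V_{J_0}\sqrt{\log n}$, and (\ref{eq:cs}) gives
$\E_ng_{J_1,x}=O_P(\tau_{J_1}J_1/\sqrt n)=o_P(V_{J_0})$. By (\ref{eq:linear}) and
(\ref{eq:balance}),
\[
 \|\hat h_{\tilde J}-h_0\|_\infty\lesssim V_{J_0}\sqrt{\log n}+J_0^{-p/d}\lesssim J_*^{-p/d}.
\]

\underline{Part (ii):} Here $\tilde J\le\hat J_n\asymp\bar J\asymp J_*$. Since
$\hat J_n\le\bar J/\rho$, the form of $\tau_J$ gives
$\tau_{\hat J_n}\lesssim\tau_{\bar J}^{\eta}\lesssim n^{\eta/2}$ with
$\eta=\rho^{-\varsigma/d}<1$. Thus $V_{\hat J_n}\lesssim n^{-c}$. Either $\tilde J=\hat J_n$, or
(\ref{eq:test}) applies to the pair $(\tilde J,\hat J_n)$. In both cases Lemmas \ref{lem:var} and
\ref{lem:boot}(i) and display (\ref{eq:crude}) give
\[
 \|\hat h_{\tilde J}-h_0\|_\infty
 \le CV_{\hat J_n}\sqrt{\log n}+C\hat J_n^{-p/d}+O_P(\bar J^{1/2}V_{\hat J_n})
 \lesssim J_*^{-p/d},
\]
because $J_*$ is a power of $\log n$.
\end{proof}

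\begin{proof}[Proof of Corollary~\ref{cor:deriv}]
By (\ref{eq:goal}) and (S1), there is a nonrandom $J'\asymp J_*$ with
$\hat h_{\tilde J}\in\Psi_{J'}$ wpa1. Write
\[
 h_0-\hat h_{\tilde J}=(\Pi_{J'}h_0-\hat h_{\tilde J})+\sum_{J\ge J'}(\Pi_{J^+}h_0-\Pi_Jh_0).
\]
Apply (S5) to each term and use (S4) and (\ref{eq:goal}). As $\T$ grows geometrically and
$|a|<\ul p$, the differentiated series converges uniformly, and wpa1
\[
 \|\partial^a\hat h_{\tilde J}-\partial^ah_0\|_\infty
 \lesssim\sum_{J\ge J'}J^{(|a|-p)/d}\lesssim J_*^{(|a|-p)/d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
Constants may now depend on $\ul B$, and all inequalities hold wpa1. We have $\tilde J\ge\ul J$
because $\min\hat{\mc J}\to\infty$. Since $\Pi_{\tilde J}$ fixes $\hat h_{\tilde J}$,
self-similarity, (S4) and (\ref{eq:goal}) give
\[
 \ul B\tilde J^{-p/d}\le\|h_0-\Pi_{\tilde J}h_0\|_\infty
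 \lesssim\|h_0-\hat h_{\tilde J}\|_\infty\lesssim J_*^{-p/d}.
\]
Together with (\ref{eq:goal}), this shows $\tilde J\asymp J_*$. Put $r_n=J_*^{(|a|-p')/d}$. We
claim that, uniformly in $x$,
\[
 \omega(x)\asymp r_n\qquad\text{and}\qquad
 0\le z^{a*}_{1-\alpha}\hat\sigma^a_{\tilde J}(x)\lesssim r_n .
\]
In the mild regime $\tilde J=\hat J$, and $\hat\sigma^a_{\tilde J}(x)\sqrt{\log n}\asymp r_n$ by
Lemma~\ref{lem:var} and (\ref{eq:balance}). In the severe regime
$\tilde J^{(|a|-\ul p)/d}\asymp r_n$, and $\hat\sigma^a_{\tilde J}(x)\lesssim n^{-c}$ by
Lemma~\ref{lem:var} and the bound on $V_{\hat J_n}$. In both cases Lemma~\ref{lem:boot}(i) gives
the claim, and part (ii) follows. By Corollary~\ref{cor:deriv},
$\|\partial^a\hat h_{\tilde J}-\partial^ah_0\|_\infty\lesssim r_n$. This error is therefore at
most $A^*\inf_x\omega(x)$ for a large enough constant $A^*$, which proves part (i).
\end{proof}

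\end{document}
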